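# A Short Proof of Soundness for Learning Attacks from Grounded Labellings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Riveret and Governatori learns the attacks of a finite argumentation graph from grounded labellings of its sub-graphs. Their main theorem says that, with an unlimited budget, it almost surely returns a graph indistinguishable from the source. We give a short, self-contained proof, for labellings drawn independently and for initial credits that are zero or record correct prior knowledge. Only the labellings with one or two expressed arguments need positive probability, and self-attacks are allowed. The proof rests on one invariant: every credit moves in a single direction, fixed in advance by the source graph.

**Keywords:** Probabilistic Abstract Argumentation; Structure Learning; Grounded Semantics.

## 1. INTRODUCTION

Abstract argumentation [5] derives the statuses of arguments from the attacks between them. Riveret and Governatori [10] studied the converse problem, in which statuses arrive as a random stream and the attacks are hidden. Their algorithm keeps a credit for each candidate attack and updates it with four rules. Their main result, *soundness at termination* [10, Theorem 10], is that the output almost surely has the same labellings as the source. Later work considers other inputs, such as statement labellings [9], extensions [7] and labellings under various semantics [4]. We know of no other proof of this result.

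The original argument goes through five theorems on labellings, a coverage table, a theorem on key labellings and a termination theorem. It also leaves two steps unargued. First, a graph learnt from the sub-graphs with at most two arguments must agree with the source on *all* sub-graphs. This is asserted in the last sentence of the proof of [10, Theorem 8]. Second, the other labellings in the stream must not spoil the credits. This needs care because, in the presence of self-attacks, the rules can confirm attacks that the source does not have.

We simplify the proof by first naming the graph towards which the credits move. The usual procedure for computing a grounded labelling runs identically on this graph and on the source. That observation gives indistinguishability, and the correctness of all four rules can be read off the same run. One invariant thus replaces the five theorems, and both of the steps above are covered.

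Several ingredients come from earlier work. The procedure, called peeling here, is standard [6], and Thimm [11] describes the form we use. The attacks that we add to the source are those that the grounded kernel of Oikarinen and Woltran [8] treats as redundant, and Baumann [2] studies the corresponding equivalences for labellings. Our Lemma 2 is a form of this known redundancy. Adding redundant attacks instead of deleting them appears, for another semantics, in [3]. Key labellings and their coverage (Lemma 4) are from [10]. Our contribution is the invariant (Lemma 3) and the proof it yields. All four lemmas are proved below.

Section 2 recalls the framework and Section 3 fixes the claim. Section 4 contains the proof, and Section 5 concludes.

## 2. PROBABILISTIC ABSTRACT ARGUMENTATION

Fix a finite set $\mathcal A$ of $n$ arguments. The letters $A$ and $B$ may denote the same argument.

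**Definition 1 (Argumentation graph).** An *argumentation graph* $\mathcal G$ on $\mathcal A$ is given by a set of ordered pairs of arguments, called *attacks* and written $A\rightsquigarrow B$. Its *sub-graph on* $S\subseteq\mathcal A$ keeps the arguments of $S$ and all attacks between them. We write $\mathcal G\subseteq\mathcal X$ if every attack of $\mathcal G$ is an attack of $\mathcal X$.

**Definition 2 (Grounded labelling, see [1, 10]).** An assignment of $\mathsf{in}$, $\mathsf{out}$ or $\mathsf{un}$ to the arguments of a graph is a *complete labelling* if

- an argument is $\mathsf{in}$ exactly when all its attackers are $\mathsf{out}$, and
- an argument is $\mathsf{out}$ exactly when one of its attackers is $\mathsf{in}$.

The *grounded* labelling is the complete labelling with the least set of $\mathsf{in}$ arguments. For $S\subseteq\mathcal A$, let $L^S_{\mathcal G}$ be the grounded labelling of the sub-graph on $S$, extended by the label $\mathsf{off}$ outside $S$. We call these the *labellings of* $\mathcal G$.

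A probabilistic argumentation frame equips the labellings of $\mathcal G$ with a probability distribution $P$. Each of these labellings can be computed as follows.

**Definition 3 (Peeling).** A *peeling of $S$ in $\mathcal G$* starts with $T=S$. While some argument of $T$ has no attacker in $T$, it *picks* such an argument $U$, labels it $\mathsf{in}$, labels its targets in $T$ $\mathsf{out}$, and deletes $U$ and these targets from $T$. It then labels the remaining members of $T$ $\mathsf{un}$, and the arguments outside $S$ $\mathsf{off}$.

**Lemma 1.** *Every peeling of $S$ in $\mathcal G$ produces $L^S_{\mathcal G}$.*

*Proof.* By induction on $|S|$. If nothing can be picked, labelling all of $S$ $\mathsf{un}$ is complete and uses no $\mathsf{in}$, so it is grounded.

Otherwise, let $U$ be the first pick and $T$ the set left after that step. Every complete labelling on $S$ makes $U$ $\mathsf{in}$ and its targets $\mathsf{out}$, and these labels satisfy Definition 2 at the deleted arguments. The deleted attackers of a member of $T$ are all $\mathsf{out}$, so they do not affect its conditions. Hence the complete labellings on $S$ are exactly those on $T$, extended by these labels. The grounded ones therefore correspond, and the induction hypothesis applies to $T$. □

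## 3. PROBLEM SETTING

A learner knows $\mathcal A$ and observes labellings of a hidden *source graph* $\mathcal G$, drawn independently from $P$. It must find a graph $\mathcal X$ that is *indistinguishable* from $\mathcal G$, meaning that the two have the same labellings:
$$L^S_{\mathcal X}=L^S_{\mathcal G}\qquad\text{for every } S\subseteq\mathcal A.$$
The claim of [10, Theorem 10] is that the algorithm of the next section almost surely succeeds, when its budget is unlimited and every labelling has positive probability.

We begin by describing some correct answers.

**Definition 4 (Deadlock and closure).** A set $\{A,B\}$ is a *deadlock* if each of its members has a $\mathcal G$-attacker in $\{A,B\}$. The *closure* $\mathcal G^+$ is $\mathcal G$ together with the attacks $A\rightsquigarrow B$ and $B\rightsquigarrow A$ for every deadlock $\{A,B\}$.

**Lemma 2.** *If $\mathcal G\subseteq\mathcal X\subseteq\mathcal G^+$, then every peeling in $\mathcal G$ is, step for step, a peeling in $\mathcal X$. In particular, $\mathcal X$ is indistinguishable from $\mathcal G$.*

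*Proof.* When $U$ is picked from $T$, it has no $\mathcal G$-attacker in $T$, so it forms no deadlock with a member of $T$. Thus, in $\mathcal X$, it still has no attacker in $T$ and has the same targets in $T$. When the peeling stops, every member of $T$ has an attacker in $T$, and adding attacks preserves this. Lemma 1 gives the last claim. □

## 4. LEARNING ATTACKS

The algorithm stores a real *credit* $v_{A\rightsquigarrow B}$ for every ordered pair. The pair is *confirmed*, *discarded* or *undecided* according as its credit is positive, negative or zero. An argument $C$ is a *possible attacker* of $A$ if $v_{C\rightsquigarrow A}\ge 0$.

**Definition 5 (Credit rules [10]).** Given a labelling $L$ and arguments $A,B$, the credits change as follows. In the side conditions, $C$ ranges over the arguments outside $\{A,B\}$.

| Rule | $L(A)$ | $L(B)$ | Side condition | $v_{B\rightsquigarrow A}$ | $v_{A\rightsquigarrow B}$ |
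|---|---|---|---|---|---|
| $\mathsf R_1$ | $\mathsf{in}$ | $\mathsf{in}$ | none | $-1$ | |
| $\mathsf R_2$ | $\mathsf{in}$ | $\mathsf{un}$ | none | $-1$ | $-1$ |
| $\mathsf R_3$ | $\mathsf{un}$ | $\mathsf{un}$ | every possible attacker $C$ of $A$ or $B$ is $\mathsf{out}$ or $\mathsf{off}$ | $+1$ | $+1$ |
| $\mathsf R_4$ | $\mathsf{out}$ | $\mathsf{in}$ | no possible attacker $C$ of $A$ is $\mathsf{in}$ | $+1$ | $-1$ |

**Algorithm 1 (Attack learning [10], with unlimited budget).**

1. Initialise the credits.
2. While some pair is undecided, read a labelling and apply the rules to all $A,B$. Optionally, dump the discarded pairs, which then keep their negative credits.
3. Return the graph of confirmed pairs.

This stopping rule is the one used in the text of [10] and in its termination proof. The order in which the rules are applied plays no role below.

In [10], a pair of unknown status starts at $0$. We also allow prior knowledge, and call the initial credits *correct* if they are nonnegative on the attacks of $\mathcal G$ and nonpositive elsewhere. Zero credits are correct for every source. Some such condition is unavoidable: if all initial credits are nonzero, the algorithm returns the graph they describe without reading anything.

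**Example 1.** Take the source with attacks $\mathsf A\rightsquigarrow\mathsf A$ and $\mathsf A\rightsquigarrow\mathsf B$ from [10, Section 3], and start from zero credits. When both arguments are expressed, both are $\mathsf{un}$, and $\mathsf R_3$ confirms $\mathsf B\rightsquigarrow\mathsf A$. This attack is absent from $\mathcal G$. It belongs to $\mathcal G^+$, since $\{\mathsf A,\mathsf B\}$ is a deadlock.

So the rules can be wrong about $\mathcal G$. They are never wrong about $\mathcal G^+$.

**Lemma 3 (One-way credits).** *Start from correct credits and read any sequence of labellings of $\mathcal G$. Then only attacks of $\mathcal G^+$ gain credit, and only pairs outside $\mathcal G^+$ lose credit.*

*Proof.* By induction on the rule applications. So far no attack of $\mathcal G$ has lost credit, so every $\mathcal G$-attacker is a possible attacker. Fix a peeling in $\mathcal G$ that produces the current labelling (Lemma 1). It is also a peeling in $\mathcal G^+$ (Lemma 2).

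- $\mathsf R_1,\mathsf R_2$. Neither $A$ nor $B$ is $\mathsf{out}$, and at least one is picked. Both are still in $T$ when the first of them is picked. In $\mathcal G^+$, that argument has no attacker in $T$, and all its targets in $T$ become $\mathsf{out}$. So $\mathcal G^+$ contains neither $A\rightsquigarrow B$ nor $B\rightsquigarrow A$.
- $\mathsf R_3$. Both $A$ and $B$ remain when the peeling stops, so each has a $\mathcal G$-attacker labelled $\mathsf{un}$. By the side condition, these attackers lie in $\{A,B\}$. So $\{A,B\}$ is a deadlock, and $\mathcal G^+$ contains both attacks.
- $\mathsf R_4$. The argument $A$ is deleted when one of its $\mathcal G$-attackers is picked. That attacker is $\mathsf{in}$, so by the side condition it is $B$. Thus $\mathcal G^+$ contains $B\rightsquigarrow A$. It does not contain $A\rightsquigarrow B$, since $A$ is still in $T$ when $B$ is picked. □

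It remains to see that the credits do move. The *key labellings* are the $n(n+1)/2$ labellings of the form $L_{\mathcal G}^{\{A,B\}}$.

**Lemma 4 (Coverage).** *Reading $L_{\mathcal G}^{\{A,B\}}$ updates $v_{A\rightsquigarrow B}$, unless that pair has been dumped.*

*Proof.* All other arguments are $\mathsf{off}$, so the side conditions hold. An $\mathsf{out}$ argument needs an $\mathsf{in}$ attacker, so the labels of $A$ and $B$ match a row of the table, up to order. The last three rules update both directions, and $\mathsf R_1$ applies in both orders. □

We now obtain the main theorem of [10], together with almost sure termination [10, Theorem 9].

**Theorem 1 (Termination and soundness).** *Let $\mathcal G$ be a finite source graph. Suppose that the initial credits are correct, that the budget is unlimited, and that labellings of $\mathcal G$ are drawn independently from a distribution giving each key labelling positive probability. Then Algorithm 1 halts almost surely. Whenever it halts, its output is indistinguishable from $\mathcal G$.*

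*Proof.* Almost surely, each key labelling occurs infinitely often in the stream. While the algorithm runs, a credit equal to $0$ leaves $0$ no later than the next occurrence of its key labelling (Lemma 4), and it never returns (Lemma 3). There are finitely many credits, so the algorithm halts.

By Lemma 3, the attacks of $\mathcal G$ always have nonnegative credit, and the pairs outside $\mathcal G^+$ always have nonpositive credit. At termination no credit is $0$, so the output $\mathcal X$ satisfies $\mathcal G\subseteq\mathcal X\subseteq\mathcal G^+$. Lemma 2 completes the proof. □

The same lemmas give the active learning result [10, Theorem 8], and they identify the output when there is no prior knowledge.

**Theorem 2 (Key labellings).** *Run Algorithm 1 from correct credits on any stream of labellings of $\mathcal G$. Once all key labellings have been read, the confirmed pairs form a graph indistinguishable from $\mathcal G$. If the initial credits are all zero, the algorithm halts no later than this, and whenever it halts it returns exactly $\mathcal G^+$.*

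*Proof.* By Lemma 3, no attack of $\mathcal G$ is dumped and no pair outside $\mathcal G^+$ is confirmed. By Lemmas 3 and 4, each attack of $\mathcal G$ is confirmed once its key labelling has been read. So Lemma 2 applies.

If all credits start at $0$, each leaves $0$ for good by the time its key labelling has been read. It moves upwards exactly when the pair belongs to $\mathcal G^+$. □

If $\mathcal G$ has no self-attacks, every deadlock is already a mutual attack. Then $\mathcal G^+=\mathcal G$, and the output in Theorem 1 is the source itself.

## 5. CONCLUSION

Soundness of the attack learning algorithm follows from two facts about peeling. Adding attacks inside deadlocks changes no peeling. Started from correct credits, the rules move every credit towards the graph obtained by adding all such attacks. Key labellings serve only to move credits away from zero, and probability serves only to make them appear. As in [10], the analysis concerns finite graphs, the grounded semantics and noise-free observations.
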